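# Alternating Bregman Projections for Continuous Variables: Norm Convergence at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a jointly convex Bregman divergence between two convex sets of functions. An accelerated and anchored form of alternating minimization is shown to converge strongly, without compactness, to the optimal pair closest to a default model. Its error after $n$ steps is $O(\omega(1/n))$, where $\omega$ is an explicit modulus of the generating function. For every such divergence we prove a matching lower bound for all deterministic projection methods. The optimal rate is thus $1/n$ for the Kullback-Leibler divergence and $n^{-\beta}$ for the power divergence of order $1<\beta\le2$. These results strengthen the convergence and feasibility theorems of Wang and Schuurmans.

**Index Terms** — Bregman divergence, latent variables, alternating minimization, strong convergence, acceleration, oracle complexity, information geometry.

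## 1 Introduction

Learning with hidden variables often reduces to minimizing a divergence $B(p;q)$, where $p$ ranges over a set $\mathcal P$ of completions of the data and $q$ over a set $\mathcal Q$ of models. Alternating minimization (AM) optimizes the two arguments in turn [10]. Wang and Schuurmans [21] use it to approach their *latent minimum Bregman divergence* (LMB) principle. Their Theorem 1 asserts that, for convex sets and a jointly convex divergence, AM converges to an optimal pair even when the variables are continuous. Their Theorem 2 deduces that AM with nested iterative scaling (AM-IS) yields a feasible model.

However, their proof extracts convergent subsequences from bounded sequences, which requires compactness. Without it, the conclusion is false in norm already for the squared distance in $L^2$ [16], and averaging the iterates does not repair it [6]. The general results on convergence of the iterates that we know of are finite dimensional [5, 7, 8, 13]. On general spaces one has convergence of the values, at rate $O(1/n)$ [10, 17].

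In this paper we modify the iteration, keeping one projection onto each set per step, and prove three things.

- The iterates converge strongly on any $\sigma$-finite measure space. The limit is the optimal pair of least divergence from the default model $q_0$, and the error is at most $27\,\omega(1/n)B(p^*;q_0)$ (Theorem 1).
- For convex additive families, the limit is feasible and also minimizes the LMB objective (Theorem 2).
- For each divergence, no deterministic projection method improves this rate by more than a constant factor (Theorem 3). AM has the optimal rate exactly when $\omega(\theta)\equiv\theta$. Otherwise it is slower by a power of $n$.

The acceleration pattern is due to Auslender and Teboulle [2] and to Hanzely, Richtárik and Xiao [15]. Our modulus refines the triangle scaling exponent $\gamma$ of [15], where the value rate $n^{-\gamma}$ is proved for relatively smooth functions in finite dimension. Anchoring goes back to Halpern [14], and has been combined with momentum in Hilbert space [1]. The $1/n$ lower bound of Dragomir et al. [12] concerns gradient methods and lets the adversary choose the divergence, whereas ours is fixed in advance. Our proof uses a resisting oracle [19] and a chain split between two oracles, as in [22]. Martingales appear in lower bounds for online learning in [20]. What is new here is strong convergence together with the accelerated rate, in this generality, and the matching lower bound for every divergence.

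## 2 The LMB principle

Write the complete data as $X=(Y,Z)\in\mathcal X$, with $Y$ observed and $Z$ hidden, and let $\mu$ be a $\sigma$-finite measure on $\mathcal X$. Let $\phi$ be continuous on a closed, possibly unbounded interval $I$, with a continuous positive second derivative on the interior $I^\circ$. Let $\mathcal S$ be the set of measurable functions $\mathcal X\to I$, identified when equal almost everywhere. Put $B(p;q)=\int\Delta(p;q)\,d\mu\in[0,\infty]$, where $\Delta(t;t)=0$ and, for $s\ne t$,

$$\Delta(s;t)=\phi(s)-\phi(t)-\phi'(t)(s-t)=(s-t)^2\int_0^1(1-\rho)\,\phi''(t+\rho(s-t))\,d\rho. \tag{1}$$

At an endpoint, $\phi'$ is one-sided and may be infinite. By Fatou's lemma, $\Delta$ is lower semicontinuous, and so is $B$ under almost everywhere convergence.

As in [21], **we assume throughout that $\Delta$ is jointly convex.** Then $w=1/\phi''$ is concave [4]. Indeed, $d^2/w(t)=\lim_{\epsilon\to0}2\epsilon^{-2}\Delta(t+\epsilon d;t)$ is convex in $(t,d)$, and it suffices to apply this at two points of the form $(t,w(t))$.

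**Definition 1. (Scaling modulus)** *For $0<\theta\le1$ let*
$$K(\theta)=\sup_{c,t\in I^\circ}\frac{\phi''((1-\theta)c+\theta t)}{\phi''(t)},\qquad \omega(\theta)=\theta^2K(\theta).$$

**Lemma 1.** *The function $K$ is non-increasing, $\omega$ is non-decreasing, and $\theta^2\le\omega(\theta)\le\theta$. For all $c,s,t\in I$,*
$$\Delta((1-\theta)c+\theta s;\,(1-\theta)c+\theta t)\le\omega(\theta)\,\Delta(s;t). \tag{2}$$
*Either $\omega(\theta)\equiv\theta$, or $\omega(\theta)=O(\theta^\gamma)$ for some $\gamma>1$.*

*Proof.* Taking $c=t$ gives $K\ge1$, and concavity of $w$ gives $K(\theta)\le1/\theta$. If $\theta<\theta'$, then $(1-\theta')c+\theta't=(1-\theta)c'+\theta t$ for some $c'$ between $c$ and $t$. Hence $K(\theta')\le K(\theta)$.

Composing two contractions with center $c$ gives $\omega(\theta\theta')\le\omega(\theta)\omega(\theta')\le\omega(\theta)$. Inequality (2) follows from (1), using continuity of $\phi''$ when $c$ is an endpoint.

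Finally, suppose $\omega(\theta_0)=\theta_0^\gamma$ with $\theta_0<1$ and $\gamma>1$. For $\theta_0^{j+1}<\theta\le\theta_0^j$ we get $\omega(\theta)\le\theta_0^{j\gamma}\le(\theta/\theta_0)^\gamma$. ∎

**Examples**

1. For $\phi(t)=t\log t$ on $[0,\infty)$, $B$ is the generalized KL divergence $D$, and $\omega(\theta)=\theta$.
2. For $\phi(t)=t^\beta$ on $[0,\infty)$ with $1<\beta\le2$, we have $\omega(\theta)=\theta^\beta$.
3. For $\phi(t)=t^2$ on $\mathbb R$, we have $\omega(\theta)=\theta^2$.
4. For the Bernoulli entropy on $[0,1]$, we have $\omega(\theta)=\theta$.

In Examples 1–3, "norm" means the $L^\beta$ norm, with $\beta=1$ in Example 1 and $\beta=2$ in Example 3. The Itakura-Saito distortion has $w(t)=t^2$, so it is not jointly convex and is not covered.

Fix a family of features $f$ and a default model $q_0$. Let $\mathcal E$ be the additive family, consisting of the models $q$ with $\phi'(q)-\phi'(q_0)$ in the span of the features, together with their limits. Let $\mathcal M$ be the set of integrable $p\in\mathcal S$ whose $Y$-marginal is the observed distribution $\tilde p$. Write $\sigma(q)$ for the minimizer of $B(\cdot\,;q)$ over $\mathcal M$, when the minimum is finite.

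**LMB principle for additive models** Minimize $B(q;q_0)$ over the *feasible* $q\in\mathcal E$, namely those with
$$\int f\,q\,d\mu=\int f\,\sigma(q)\,d\mu\qquad\text{for every feature }f. \quad ∎\tag{3}$$

For the KL divergence, $\sigma(q)=\tilde p(y)q(z|y)$, and (3) is constraint (4) of [21]. For other divergences, $\sigma(q)$ is the modified conditional that AM-IS computes. It generally differs from the Bayes conditional, even in Example 3.

## 3 Convergence of accelerated alternating projections

For $0<\lambda<1$ and $p_\lambda=(1-\lambda)p+\lambda u$, put
$$J_\lambda(p,u)=(1-\lambda)B(p;p_\lambda)+\lambda B(u;p_\lambda)=\int\big[(1-\lambda)\phi(p)+\lambda\phi(u)-\phi(p_\lambda)\big]d\mu,$$
and $J=J_{1/2}$. Pointwise expansion gives, for every $r\in\mathcal S$, the familiar identity
$$(1-\lambda)B(p;r)+\lambda B(u;r)=B(p_\lambda;r)+J_\lambda(p,u) \tag{4}$$
in $[0,\infty]$. Taking $r=p$ shows that $J_\lambda(p,u)\le\lambda B(u;p)$.

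We call $\mathcal P\subset\mathcal S$ *closed* if $p_j\in\mathcal P$ and $J(p_j,p)\to0$ imply $p\in\mathcal P$. In Examples 1 and 2 the integrand of $J(p,u)$ is comparable to $(p^{\beta/2}-u^{\beta/2})^2$. Thus in Examples 1–3 norm closed sets are closed, and $B(p;p_j)\to0$ implies norm convergence when $p$ has finite norm. For any $\phi$, concavity of $w$ bounds the integrand below by a multiple of $(p-u)^2/(1+|p|+|u|)$. By Cauchy-Schwarz, $L^1$-closed sets are therefore closed whenever $\mu$ is finite.

**Definition 2. (Forward projection)** *A forward projection of $r$ onto $\mathcal Q$ is a minimizer of $B(r;\cdot)$ over $\mathcal Q$ with finite value.*

**Definition 3. (Weighted backward projection)** *Let $G(h)=\sum_jc_jB(h;r_j)$ be a finite sum with real weights of total $C>0$. The weighted backward projection onto $\mathcal P$ minimizes $G$ over those $h\in\mathcal P$ for which every term is finite.*

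Formally, this is the ordinary backward projection of the point with mirror coordinate $C^{-1}\sum_jc_j\phi'(r_j)$. Equivalently, it minimizes $B(h;q_0)$ plus a linear term, as in Lemma 1 of [21].

For the rest of this section, $\mathcal P$ is closed and convex, $\mathcal Q$ is convex, and $q_0\in\mathcal Q$. Write
$$R(p)=B(p;q_0),\qquad F(p)=\inf_{q\in\mathcal Q}B(p;q),\qquad b^*=\inf_{p\in\mathcal P}F(p).$$
The function $F$ is convex by joint convexity. We assume that $R(p)<\infty$ for some $p\in\mathcal P$, and that every such $p$ has a forward projection onto $\mathcal Q$. Existence of the backward projections will be proved.

The algorithm uses the weights
$$a_k=k(k+1),\qquad A_k=\sum_{j=1}^k a_j=\frac{k(k+1)(k+2)}3,\qquad \theta_k=\frac{a_k}{A_k}=\frac3{k+2},$$
$$s_0=3,\qquad s_k=a_{k+1}\,\omega(\theta_{k+1})\ \ (k\ge1),\qquad S_k=\sum_{j=0}^ks_j.$$

**Anchored accelerated minimization (AAM) algorithm**

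*Initialization:* Let $q^0=q_0$, and let $p^0=h^0$ minimize $R$ over $\mathcal P$.

*Iterative step:* For $k\ge1$, let $q^k$ be a forward projection onto $\mathcal Q$ of
$$r^k=(1-\theta_k)p^{k-1}+\theta_kh^{k-1}.$$
Let $h^k$ be the weighted backward projection onto $\mathcal P$ for
$$G_k(h)=a_k\big[B(h;q^k)-B(h;r^k)\big]+S_{k-1}B(h;h^{k-1})+s_kB(h;q_0).$$
Set $p^k=(1-\theta_k)p^{k-1}+\theta_kh^k$. ∎

By Lemma 1, $s_k/a_k=(1+2/k)\,\omega(\theta_{k+1})$ is non-increasing, and $3\le s_k\le9K(\theta_{k+1})$. In particular $S_k\to\infty$. Moreover,
$$S_{k-1}\ge1+A_k\,\omega(\theta_k),\qquad S_n\le9(n+1)K(1/n)\le27A_n\,\omega(1/n). \tag{5}$$
The first bound holds because $S_{k-1}=1+\sum_{j=1}^k a_j\omega(\theta_j)$. The second uses $\theta_{n+1}\ge1/n$ for $n\ge2$, and $S_1\le9$.

We need the three and four points properties of [10, 13, 21]. The proofs below do not differentiate under the integral, so they allow boundary values.

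**Lemma 2. (Three points property)** *If $h$ is a weighted backward projection onto $\mathcal P$, then $G(u)\ge G(h)+C\,B(u;h)$ for every $u\in\mathcal P$ at which the terms of $G$ are finite.*

*Proof.* Let $h_\lambda=(1-\lambda)h+\lambda u$. Applying (4) to each term gives
$$(1-\lambda)G(h)+\lambda G(u)=G(h_\lambda)+CJ_\lambda(h,u)\ge G(h)+C\lambda B(u;h_\lambda).$$
Thus $G(u)\ge G(h)+C\,B(u;h_\lambda)$. Let $\lambda\to0$ and use lower semicontinuity. ∎

**Lemma 3. (Four points property)** *If $q$ is a forward projection of $r$ onto $\mathcal Q$, then $B(u;q)\le B(u;r)+F(u)$ for all $u\in\mathcal S$.*

*Proof.* Take $v\in\mathcal Q$, and put $q_\lambda=(1-\lambda)q+\lambda v$ and $r_\lambda=(1-\lambda)r+\lambda u$. Optimality of $q$, identity (4) and joint convexity give
$$\begin{aligned}(1-\lambda)B(r;q)+\lambda B(u;q_\lambda)&\le B(r_\lambda;q_\lambda)+J_\lambda(r,u)\\&\le(1-\lambda)B(r;q)+\lambda B(u;v)+\lambda B(u;r).\end{aligned}$$
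Cancel the finite first term, divide by $\lambda$, and let $\lambda\to0$. Then take the infimum over $v$. ∎

The next lemma replaces compactness, in the manner of Csiszár's existence proof for I-projections [9].

**Lemma 4. (Completeness)** *Suppose $u_j\in\mathcal P$, $\sup_jB(u_j;q)<\infty$ for some $q\in\mathcal S$, and $J(u_i,u_j)\to0$ as $i,j\to\infty$. Then a subsequence converges almost everywhere to a member of $\mathcal P$.*

*Proof.* Work first on a set of finite measure. Since $\Delta(s;q(x))\to\infty$ as $|s|\to\infty$, the $u_j$ are bounded in measure. On bounded pairs $(s,t)$ with $|s-t|\ge\epsilon$, strict convexity bounds the integrand of $J$ away from zero. Hence $(u_j)$ is Cauchy in measure. By $\sigma$-finiteness, a subsequence converges almost everywhere to some $u\in\mathcal S$. Fatou's lemma gives $J(u_i,u)\to0$, so $u\in\mathcal P$. ∎

By (4), a minimizing sequence for $B(\cdot\,;q)$ over $\mathcal P$ satisfies these hypotheses if the infimum is finite. Ordinary backward projections, including $h^0$, therefore exist.

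**Lemma 5.** *The AAM iterates exist. With $b_n=B(p^n;q^n)$, every $u\in\mathcal P$ with $R(u)<\infty$ satisfies*
$$A_nb_n+\sum_{k=0}^ns_kR(h^k)+S_nB(u;h^n)\le A_nF(u)+S_nR(u). \tag{6}$$

*Proof.* For $n=0$ this is Lemma 2. Suppose the claim holds through step $k-1$. Then $h^{k-1}$, $p^{k-1}$ and $r^k$ lie in $\mathcal P$ and have finite $R$, so $q^k$ exists. Let
$$\mathcal D=\{h\in\mathcal P:\ R(h)<\infty,\ B(h;h^{k-1})<\infty\},\qquad p_h=(1-\theta_k)p^{k-1}+\theta_kh.$$
The set $\mathcal D$ is convex, and contains $u$ by the induction hypothesis.

We first check that the terms of $G_k$ are finite on $\mathcal D$. For $k\ge2$, (4) and (2) give
$$\begin{aligned}(1-\theta_k)B(p^{k-1};r^k)+\theta_kB(h;r^k)&=B(p_h;r^k)+J_{\theta_k}(p^{k-1},h)\\&\le B(h;h^{k-1})+R(p^{k-1})+R(h).\end{aligned}$$
So $B(\cdot\,;r^k)$ is finite at $h$ and at $p^{k-1}$. This also holds for $k=1$, where $r^1=h^0=p^0$. By Lemma 3 and $F\le R$, the same is true of $B(\cdot\,;q^k)$.

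Put $\ell=B(\cdot\,;q^k)-B(\cdot\,;r^k)$. It is affine by (4), and $\ell\le F$ by Lemma 3. Since $A_k\ell(p_h)=A_{k-1}\ell(p^{k-1})+a_k\ell(h)$, we have
$$\begin{aligned}G_k(h)+A_{k-1}\ell(p^{k-1})={}&A_kB(p_h;q^k)+s_kR(h)\\&+\big[S_{k-1}B(h;h^{k-1})-A_kB(p_h;r^k)\big].\end{aligned} \tag{7}$$
By (2) and (5), the integrand of the bracket is at least $\Delta(h;h^{k-1})$.

Consequently $G_k$ is bounded below on $\mathcal D$, and a minimizing sequence $h_j$ has $R(h_j)$ and $B(h_j;h^{k-1})$ bounded. Also,
$$S_kJ(h_i,h_j)=\tfrac12G_k(h_i)+\tfrac12G_k(h_j)-G_k\big(\tfrac12(h_i+h_j)\big)\to0.$$
Lemma 4 gives an almost everywhere limit $h^k$ of a subsequence, and $h^k\in\mathcal D$ by lower semicontinuity. The integrand on the right of (7) is non-negative. It converges along the subsequence, because each $\Delta(\cdot\,;t)$ is continuous on the set where it is finite. By Fatou's lemma, $h^k$ minimizes $G_k$.

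Now use (7), the bound $\ell(p^{k-1})\le F(p^{k-1})\le b_{k-1}$, and Lemma 2:
$$\begin{aligned}A_kb_k-A_{k-1}b_{k-1}+s_kR(h^k)&\le G_k(h^k)\le G_k(u)-S_kB(u;h^k)\\&\le a_kF(u)+s_kR(u)+S_{k-1}B(u;h^{k-1})-S_kB(u;h^k).\end{aligned}$$
Adding (6) for $k-1$ completes the induction. ∎

**Theorem 1.** *(a) For all $n\ge1$, $u\in\mathcal P$ and $v\in\mathcal Q$,*
$$B(p^n;q^n)\le B(u;v)+27\,\omega(1/n)\,B(u;q_0).$$

*(b) Suppose that $R$ is bounded along some sequence in $\mathcal P$ on which $F\to b^*$. Then optimal pairs exist, and exactly one of their first components, $p^*$, minimizes $R$. Moreover,*
$$B(p^*;p^n)\to0,\qquad B(p^*;q^n)\to b^*,\qquad B(p^n;q^n)-b^*=o(\omega(1/n)).$$

*(c) Suppose also, as in [21], that $\Delta(p^*(x);\cdot)$ is strictly convex for almost every $x$. Then $q^n$ converges to the forward projection $q^*$ of $p^*$, in measure on every set of finite measure. In Examples 1–3, with $q_0$ of finite norm, $(p^n,q^n)\to(p^*,q^*)$ in norm.*

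*Proof.* Part (a) follows from (6) and (5).

For (b), let
$$\tau=\lim_{\epsilon\downarrow0}\ \inf\{R(u):u\in\mathcal P,\ F(u)\le b^*+\epsilon\}<\infty.$$
Choose $u_j\in\mathcal P$ with $F(u_j)\to b^*$ and $R(u_j)\to\tau$. By convexity, $F\to b^*$ along their midpoints too. Hence
$$J(u_i,u_j)=\tfrac12R(u_i)+\tfrac12R(u_j)-R\big(\tfrac12(u_i+u_j)\big)\to0.$$
By Lemma 4 we may assume $u_j\to p^*\in\mathcal P$ almost everywhere, and then $R(p^*)\le\tau$. The function $\bar B(h)=\limsup_jB(u_j;h)$ is convex and dominates $B(p^*;h)$. Putting $u=u_j$ in (6) and letting $j\to\infty$ gives
$$A_n(b_n-b^*)+S_n\bar B(h^n)\le\sum_{k=0}^ns_k\big(\tau-R(h^k)\big). \tag{8}$$

We show that the right side is $o(S_n)$. It is at most $S_n\tau$, so $b_n\to b^*$. Since $F(p^k)\le b_k$, the definition of $\tau$ gives $\delta_k:=(\tau-R(p^k))_+\to0$. As $p^k=A_k^{-1}\sum_{j=1}^ka_jh^j$, convexity of $R$ yields
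$$\sum_{j=1}^ka_j\big(\tau-R(h^j)\big)\le A_k\delta_k.$$
The ratios $\epsilon_k=s_k/a_k$ are non-increasing, so summation by parts gives
$$\sum_{k=1}^ns_k\big(\tau-R(h^k)\big)\le\epsilon_nA_n\delta_n+\sum_{k=1}^{n-1}(\epsilon_k-\epsilon_{k+1})A_k\delta_k.$$
The coefficients of the $\delta_k$ are non-negative and sum to $S_n-s_0$. The coefficient of a fixed $\delta_k$ is constant once $n>k$. Since $\delta_k\to0$ and $S_n\to\infty$, the sum is $o(S_n)$.

Thus (8) gives $b_n-b^*=o(\omega(1/n))$ and $\bar B(h^n)\to0$. By convexity, $\bar B(p^n)\to0$ and $\bar B(r^n)\to0$. Lemma 3, applied to each $u_j$, now gives
$$b^*\le B(p^*;q^n)\le b^*+\bar B(r^n)\to b^*.$$
So $F(p^*)=b^*$, and $p^*$ forms an optimal pair with its forward projection $q^*$. Every optimal $u$ has $R(u)\ge\tau\ge R(p^*)$. Uniqueness follows from convexity of $F$ and strict convexity of $R$.

For (c), the non-negative function
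$$\tfrac12\Delta(p^*;q^n)+\tfrac12\Delta(p^*;q^*)-\Delta\big(p^*;\tfrac12(q^n+q^*)\big)$$
has integral at most $\frac12(B(p^*;q^n)-b^*)\to0$. Every subsequence therefore has a further subsequence along which it tends to zero almost everywhere. By strict convexity, this midpoint gap increases strictly as $q^n(x)$ moves away from $q^*(x)$ on either side. So $q^n\to q^*$ almost everywhere along that subsequence.

In Examples 1–3, $p^*$ has finite norm, and homogeneity gives $|t|^\beta\le C(\Delta(s;t)+|s|^\beta)$. Along the subsequence, the functions $\Delta(p^*;q^n)$ converge almost everywhere to $\Delta(p^*;q^*)$, and their integrals converge to its integral. Generalized dominated convergence gives $\|q^n-q^*\|_\beta\to0$. Norm convergence of $p^n$ follows from (b). ∎

The hypothesis of (b) holds whenever some optimal pair $(p,q)$ has $B(p;q_0)<\infty$. A finiteness condition of this kind is also implicit in the proof in [21].

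## 4 The AAM-IS algorithm for learning latent structure

Take $\mathcal P=\mathcal M$ and $\mathcal Q=\mathcal E$. As in the proof of Theorem 2 of [21], we assume that $\mathcal M$ is closed and $\mathcal E$ is convex. We also assume the duality on which iterative scaling rests [11]: each $p\in\mathcal M$ with $F(p)<\infty$ shares its feature expectations with exactly one $\pi(p)\in\mathcal E$, and
$$B(p;q)=B(p;\pi(p))+B(\pi(p);q)\qquad\text{for all }q\in\mathcal E. \tag{9}$$
Thus $\pi$ is the forward projection, and $q$ is feasible exactly when $\pi(\sigma(q))=q$.

Convexity of $\mathcal E$ is a real restriction. For finite $\mu$, all these assumptions hold in two standard cases.

- In Example 3, with $q_0$ and the features in $L^2$, $\pi$ is the orthogonal projection.
- For any $\phi$, let $q_0$ be constant, let the features be all bounded functions of $z$, and let $\mathcal E$ consist of the integrable $q\in\mathcal S$ that depend only on $z$. Then $\pi$ is conditional expectation given $z$ [3]. This is the nonparametric mixture model with kernel $\mu(dy|z)$.

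**AAM-IS algorithm** Run AAM with $\mathcal P=\mathcal M$ and $\mathcal Q=\mathcal E$. Compute $q^k=\pi(r^k)$ in closed form, or as the limit of iterative scaling. ∎

**Theorem 2.** *Under the hypothesis of Theorem 1(b), the model $q^*=\pi(p^*)$ is feasible, $B(q^*;q^n)\to0$, and*
$$B\big(\pi(\sigma(q^n));q^n\big)\le27\,\omega(1/n)\,B(p^*;q_0).$$
*Furthermore, $q^*$ is the unique minimizer of the LMB objective among feasible $q\in\mathcal E$ with $B(q^*;q)<\infty$. In Examples 2 and 3, with $q_0$ of finite norm, it is the unique minimizer among all feasible $q\in\mathcal E$.*

*Proof.* Optimality of $(p^*,q^*)$ gives $p^*=\sigma(q^*)$, so $q^*$ is feasible. By (9), $B(q^*;q^n)=B(p^*;q^n)-b^*\to0$. Again by (9),
$$b_n\ge B(\sigma(q^n);q^n)\ge b^*+B\big(\pi(\sigma(q^n));q^n\big),$$
and Theorem 1(a) gives the rate.

Let $q$ be feasible with $B(q^*;q)<\infty$, and put $p=\sigma(q)$, so that $q=\pi(p)$. By (9), $B(p^*;q)$ is finite. Lemmas 2 and 3 give
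$$B(p;q)+B(p^*;p)\le B(p^*;q)\le B(p^*;p)+b^*.$$
Hence $(p,q)$ is optimal. Applying (9) with $q_0$,
$$B(q;q_0)=R(p)-b^*\ge R(p^*)-b^*=B(q^*;q_0),$$
with equality only if $p=p^*$, and so $q=q^*$.

In Examples 2 and 3, a model with finite objective has finite norm, and the divergence between two functions of finite norm is finite. This gives the last assertion. ∎

## 5 Information geometry of hard instances

We now show that the rate in Theorem 1(a) cannot be improved for any $\phi$.

**Definition 4.** *An $n$-query projection method is a deterministic procedure that knows $\phi$, $\mu$ and $q_0$, makes $n$ adaptive queries, and outputs two functions $\hat p,\hat q$. A query names one of the sets $\mathcal P,\mathcal Q$ and an integrable function $g$. It asks for a minimizer over that set of one of*
$$h\mapsto B(g;h),\qquad h\mapsto B(h;q_0)-\int gh\,d\mu.$$
*In the first case we require $g\in\mathcal S$ and $B(g;q_0)<\infty$.*

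Computation between queries is unrestricted. On the instances below, $k$ steps of AM or AAM amount to $2k+1$ such queries.

Let $\mathcal X$ be a bounded interval with Lebesgue measure. Let $\Pi_0=\{\mathcal X\},\Pi_1,\dots,\Pi_N$ be successively finer finite partitions, and let $E_k$ denote averaging over the cells of $\Pi_k$. Take a $\Pi_N$-measurable function $u_N$ with values in $I^\circ$, and form the martingale $u_k=E_ku_N$. Set $q_0=u_0$ and
$$\mathcal P=\operatorname{conv}\big(\{u_k:k\text{ odd}\}\cup\{u_N\}\big),\qquad \mathcal Q=\operatorname{conv}\big(\{u_k:k\text{ even}\}\cup\{u_N\}\big). \tag{10}$$
These polytopes share $u_N$, so $b^*=0$. A *copy* of the martingale has the same tree of cells, cell measures and values, but its cells may be different measurable sets. Divergences between convex combinations of the $u_k$ are the same in all copies.

We use Lyapunov's convexity theorem [18] in the following form. Given finitely many integrable functions, a measurable subset of $\mathcal X$ of positive measure can be split into pieces of any prescribed proportions, so that each function has the same mean on every piece.

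**Lemma 6.** *Let $N\ge n+2$. For every $n$-query method there are a copy of the martingale and correct answers to the queries such that, if $(\hat p,\hat q)\in\mathcal P\times\mathcal Q$, then*
$$\hat p\in\operatorname{conv}\{u_k:k<N\text{ odd}\},\qquad \hat q\in\operatorname{conv}\{u_k:k<N\text{ even}\}. \tag{11}$$

*Proof.* We construct the partitions while the method runs. Put $\mathcal C_j=\operatorname{conv}\{u_i:i\le j,\ i\equiv j \bmod 2\}$.

On receiving the $k$th query function $g_k$, split the cells of $\Pi_{k-1}$ in the prescribed proportions so that each of $g_1,\dots,g_k$ keeps its mean on every piece. This defines $\Pi_k$ and $u_k$. Choose $j\in\{k-1,k\}$ odd if the query names $\mathcal P$, and even otherwise. Answer with a minimizer over $\mathcal C_j$.

After the output, construct the remaining partitions in the same way, preserving the means of $g_1,\dots,g_n,\hat p,\hat q$. We may assume the outputs are integrable, since otherwise they lie outside the polytopes. By construction,
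$$E_Ng_k=E_{k-1}g_k,\qquad E_N\hat p=E_n\hat p,\qquad E_N\hat q=E_n\hat q.$$

We check that answer $k$ is correct for the sets (10). Since $E_ju_i=u_{\min(i,j)}$, the map $E_j$ sends the named set onto its subset $\mathcal C_j$. It suffices to show that $E_j$ does not increase the objective at any $h$ in that set.

Let $\bar g=E_Ng_k$, which is $\Pi_j$-measurable. For $\Pi_N$-measurable $h$, replacing $g_k$ by $\bar g$ changes either objective only by a constant. Jensen's inequality on the cells of $\Pi_j$ gives
$$B(\bar g;E_jh)\le B(\bar g;h),\qquad B(E_jh;q_0)\le B(h;q_0),$$
while $\int\bar g\,E_jh\,d\mu=\int\bar g\,h\,d\mu$. So the answer is correct.

Finally, if $\hat p\in\mathcal P$, then $\hat p=E_N\hat p=E_n\hat p$. Hence $\hat p=E_j\hat p\in\mathcal C_j$ for the odd $j\in\{n,n+1\}$. The same argument applies to $\hat q$ with the even $j$. ∎

**Theorem 3.** *For every $\phi$ as in Section 2 there is $c_\phi>0$ with the following property. Given $n\ge1$ and $R_0>0$, there are a bounded interval $\mathcal X$ and a constant $q_0$ such that every $n$-query method, on some instance (10) with $B(u_N;q_0)=R_0$, either outputs a pair outside $\mathcal P\times\mathcal Q$ or has*
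$$B(\hat p;\hat q)-b^*\ge c_\phi\,\omega(1/n)\,R_0.$$

*Proof.* Dilating $\mathcal X$ multiplies all divergences by the same factor. By Lemma 6, it suffices to find a non-constant martingale with $N\ge n+2$ such that all pairs $(p,q)$ as in (11) satisfy $B(p;q)\ge c_\phi\,\omega(1/n)B(u_N;u_0)$.

*Normalization.* Given $\theta\in(0,1)$, there are $c\ne t$ in $I^\circ$ such that $w$ is non-decreasing from $c$ to $t$ and
$$\frac{w(t)}{w((1-\theta)c+\theta t)}\ge\frac{K(\theta)}2.$$
If $K(\theta)\le2$, any segment on which $w$ is monotone will do. Otherwise, choose $c,t$ satisfying the inequality, and replace $t$ by a maximizer of $w$ on the segment. By concavity this maximizer lies beyond $(1-\theta)c+\theta t$, and the ratio does not decrease.

An affine change of variable and a rescaling of $\phi$ preserve $K$ and all ratios of divergences. So we may take $c=0$, $t=1$ and $w(1)=1$. Then $[0,1]\subset I^\circ$, $w$ is non-decreasing on $[0,1]$, and
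$$w(\theta)\le2/K(\theta),\qquad w(\rho)\ge1/K(\rho)\ge\rho\quad(0<\rho\le1). \tag{12}$$

*Case 1: $\omega(\theta)\equiv\theta$.* Take $N=n+2$ and $\theta=2^{-N-1}$. By (12) and concavity, $\rho\le w(\rho)\le2\rho$ on $[\theta,1]$. By (1), $\frac12D\le B\le D$ for functions with values in that interval. On $\mathcal X=[0,1]$, put
$$U_k=[0,2^{-k}],\qquad u_k=\theta\,(1+2^k\mathbf 1_{U_k}).$$
This is a martingale for the partitions generated by $U_0,\dots,U_k$. Its values lie in $[\theta,1]$ and its mass is $2\theta$. Since $u_N/u_0\le2^N$, we have $B(u_N;u_0)\le2\theta N$.

For $(p,q)$ as in (11),
$$p-q=\theta\sum_{k<N}\alpha_k2^k\mathbf 1_{U_k},\qquad\sum_{k<N}|\alpha_k|=2.$$
Let $\theta d_j$ be the value of $p-q$ on $U_j\setminus U_{j+1}$, and put $d_{-1}=0$. Then $\alpha_j=2^{-j}(d_j-d_{j-1})$, so
$$2\le\tfrac32\sum_{j<N}2^{-j}|d_j|\le3\|p-q\|_1/\theta.$$
Pinsker's inequality for measures of mass $2\theta$ gives $D(p;q)\ge\|p-q\|_1^2/(4\theta)\ge\theta/9$. Hence
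$$\frac{B(p;q)}{B(u_N;u_0)}\ge\frac1{36N}\ge\frac{\omega(1/n)}{108}.$$

*Case 2: $\omega(\theta)\not\equiv\theta$.* By Lemma 1, $\Lambda=\int_0^1K(\rho)\,d\rho<\infty$. Let $N=2L$ be the even member of $\{n+2,n+3\}$, and take $\theta=1/N$. In $\mathcal X=[0,T]$, with $T$ large, choose disjoint unit intervals $V_1,V_1',\dots,V_L,V_L'$. Let $u_N$ be the indicator of $\bigcup_jV_j$. The partition $\Pi_{2j-1}$ detaches $V_j\cup V_j'$ from the remaining large cell, and $\Pi_{2j}$ separates $V_j$ from $V_j'$.

The mean $u_0$ minimizes $B(u_N;\cdot)$ among constants. So (1) and (12) give
$$B(u_N;u_0)\le B(u_N;0)=L\,\Delta(1;0)\le L\Lambda.$$

On $V_j'$, the function $u_k$ is at most $L/(T-N)$ for $k<2j-1$, equals $\frac12$ for $k=2j-1$, and vanishes for larger $k$. Let $(p,q)$ be as in (11), with $p=\sum_j\alpha_ju_{2j-1}$. On $V_j'$ we then have $p\ge\alpha_j/2$ and $0\le q\le L/(T-N)$. Uniform continuity of $\Delta$ on $[0,1]^2$ and Jensen's inequality give
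$$B(p;q)\ge\sum_{j=1}^L\Delta(\alpha_j/2;0)-o(1)\ge L\,\Delta(\theta;0)-o(1)$$
as $T\to\infty$, uniformly in $(p,q)$. By monotonicity of $w$ and (12),
$$\Delta(\theta;0)\ge\frac{\theta^2}{2w(\theta)}\ge\frac{\omega(\theta)}4.$$
Fix $T$ so large that $B(p;q)\ge L\,\omega(\theta)/8$. Since $n\le N\le4n$ and $K$ is non-increasing,
$$\frac{B(p;q)}{B(u_N;u_0)}\ge\frac{\omega(1/N)}{8\Lambda}\ge\frac{\omega(1/n)}{128\Lambda}. \quad ∎$$

For comparison, the unmodified iteration gains nothing from a smaller modulus.

**Proposition 1.** *For every $\phi$ and $n\ge1$ there are two segments $\mathcal P,\mathcal Q$ with a common point $u$ on which the AM iterates satisfy $B(p^n;q^n)\ge B(u;q_0)/(9n)>0$.*

*Proof.* Fix $c\in I^\circ$, and consider functions equal to $c+\epsilon\xi_1$ and $c+\epsilon\xi_2$ on the two halves of $[0,1]$. Let $\mathcal P$ and $\mathcal Q$ correspond to two diameters of the disc $|\xi|\le1$, at an angle $\vartheta$ with $\sin^2\vartheta=1/(2n+1)$. Let $u=c$, and let $q_0$ be an endpoint of $\mathcal Q$.

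As $\epsilon\to0$, $\epsilon^{-2}B$ converges uniformly to a multiple of the squared Euclidean distance. Euclidean projections are unique, so each AM iterate converges to its Euclidean counterpart. Therefore
$$\frac{B(p^n;q^n)}{B(u;q_0)}\to\sin^2\vartheta\,\cos^{4n}\vartheta\ge\frac1{e(2n+1)}>\frac1{9n}. \quad ∎$$

## 6 Summary

For every jointly convex Bregman divergence in the class of Section 2, the best worst-case error after $n$ projections has order $\omega(1/n)B(p^*;q_0)$. One algorithm attains this order at all times and converges strongly, without compactness, to the optimal pair nearest the default model. For convex additive families, it also selects the feasible model that the LMB principle asks for, in the sense of Theorem 2.

The analysis assumes exact projections and does not cover non-convex additive families or the Itakura-Saito distortion. The lower bound concerns deterministic methods on general convex sets, so particular latent variable models may admit faster algorithms.
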